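# Admissible variance bounds for nonlinear estimators under interference and complex experimental designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harshaw, Middleton and Sävje showed that optimization produces conservative and admissible variance estimators when the point estimator is linear in the outcomes. They left open whether this finite-sample guarantee extends to nonlinear estimators. We show that it extends to arbitrary estimators and designs, and we characterize all admissible bounds. If the estimator is unbiased for a linear estimand, as suitably cross-fitted machine learning estimators are, a semidefinite program that does not depend on the learner solves the problem. For cross-fitted estimators under network interference, we give an explicit variance estimator that is exactly unbiased for an admissible bound and is consistent for stable learners. Efficient computation does require structure. Unless NP ⊆ P/poly, no polynomial-time procedure yields admissible bounds for all quadratic estimators.

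## 1 Introduction

The randomization variance of a treatment effect estimator involves potential outcomes that are never seen together. Experimenters therefore estimate an upper bound on it. A basic requirement on such a bound is admissibility: no other estimable bound should be uniformly smaller.

Harshaw, Middleton and Sävje (2021), henceforth HMS, showed how to meet this requirement under arbitrary designs and exposure mappings. Their main theorem says that minimizing a strictly monotone objective gives a bound that is conservative, estimable and admissible among quadratic forms. It requires a point estimator that is linear in the outcomes. This excludes adjustment by the lasso or random forests, as well as medians, ratios and rank statistics. The variances of these estimators are not quadratic forms, and HMS regarded a finite-sample extension as out of reach.

This paper gives that extension. It makes three contributions.

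First, Sections 5.1 and 5.2 remove linearity from the admissibility theorem and from its converse. For any estimator, every valid bound can be lowered to an admissible one, optimization selects admissible bounds, and targeted linear objectives characterize them. Admissibility here is with respect to all conservative variance estimators.

Second, Sections 5.3 to 5.5 address computation. We obtain a semidefinite program when the estimator has a linear mean, a closed form for a class that includes the Mann–Whitney statistic, and a small linear program for symmetric experiments with discrete outcomes. We also show that the general problem is intractable already for quadratic estimators.

Third, Section 6 constructs an explicit variance estimator for cross-fitted adjustment under interference. It is conservative and admissible at every sample size, whatever learner is used.

## 2 Illustration and Preview of Main Results

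We borrow the two-unit experiment of HMS. A fair coin decides which unit is treated, and unit $i$ has outcome $a_i$ under treatment and $b_i$ under control. Any estimator takes a value $t_1$ determined by $(a_1,b_2)$ or a value $t_2$ determined by $(a_2,b_1)$. Its variance is

$$
\frac{(t_1-t_2)^2}{4}=\frac{t_1^2+t_2^2}{2}-\Big(\frac{t_1+t_2}{2}\Big)^2 .
$$

The first term on the right has the unbiased estimator $\hat\tau^2$, however complicated $\hat\tau$ is. Only the squared mean has to be bounded. Two estimators with the same mean thus pose the same bounding problem, even if their variances are very different.

When the mean is nonlinear, the answer can change. For the difference $t_1=a_1-b_2$, $t_2=a_2-b_1$ with real outcomes, the bound $(t_1^2+t_2^2)/2$ is admissible. For the ratio $t_1=a_1/b_2$, $t_2=a_2/b_1$ with positive outcomes, half of that bound is still valid, as it exceeds the variance by $t_1t_2/2$.

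The halved bound is admissible. Write $p=(a_1,b_2)$ and $q=(a_2,b_1)$. Any further reduction has the form $h(p,q)=\phi(p)+\psi(q)$ with $0\le h\le t_1t_2/2$. Hence $h(p,q)\le h(p,q')+h(p',q)$, and the right side tends to zero as the ratios at $p'$ and $q'$ do.

The general results can be summarized as follows.

> **Theorems 1 and 3, informally.** For any point estimator, minimizing a strictly monotone objective gives a conservative, estimable and admissible bound. If the estimator has a linear mean and the outcomes are unrestricted, it is enough to optimize over the true variance plus a quadratic form.

## 3 Related Work

Conservative variance estimation begins with Neyman (1923). Aronow and Samii (2013, 2017) handle general designs and interference, and HMS introduce admissibility and the optimization approach. Klosin and Roth (2026) give a closed-form estimator for the Horvitz–Thompson variance that is admissible among quadratic forms. Their extension to asymptotically linear estimators is asymptotic, as are the linearization methods of Middleton (2021) and Chang (2023).

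The closest finite-sample result for nonlinear estimators is the Neyman jackknife of Park and Wager (2026). It is conservative for any point estimator. Their admissibility result concerns the difference in means and compares weighted sums of the two sample variances. We know of no earlier admissibility theory for general nonlinear point estimators.

Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018) construct unbiased estimators from flexible predictions. Yu, Zhao and Liu (2026) do so under interference by excluding neighborhoods from the training data, and they obtain asymptotically valid inference. Section 6 adapts Wu and Gagnon-Bartsch's idea of estimating without bias the covariances that the fitted predictions create.

Several of our tools are classical. Subtracting an estimate of the squared mean from $\hat\tau^2$ goes back to Horvitz and Thompson (1952). For the Horvitz–Thompson estimator, Klosin and Roth use the fact that the unobservable terms involve only the estimand. Theorem 2 is modeled on the admissibility criteria of Blyth (1951) and Stein (1955), and its finite case on Arrow, Barankin and Blackwell (1953). Comparing outcome distributions with equal observable marginals is the idea behind the bounds of Aronow, Green and Lee (2014). Gladkov, Kolesnikov and Zimin (2022) study the related transport duality for overlapping marginals.

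## 4 The Variance and Variance Bounds

### 4.1 Preliminaries

An experiment on $n$ units has potential outcomes $\theta=(\theta_1,\dots,\theta_K)$, indexed by unit–exposure pairs and known to lie in a set $\Theta\subseteq\mathbb R^K$. HMS take $\Theta=\mathbb R^K$. Other choices can express binary outcomes, monotone effects or bounds on spillovers.

The assignment $Z$ takes finitely many values. Assignment $z$ has probability $p_z>0$ and reveals the coordinates $\theta_{O_z}$, where $O_z\subseteq[K]$. A set of indices is *observable* if it is contained in some $O_z$. We assume that every single index is observable, and we write $\Omega$ for the set of pairs $(k,\ell)$ such that $\{k,\ell\}$ is not.

A statistic is any real function of $(Z,\theta_{O_Z})$. The point estimator $\hat\tau$ is an arbitrary statistic, with

$$
\mu(\theta)=\mathrm E_\theta[\hat\tau],\qquad V(\theta)=\mathrm{Var}_\theta(\hat\tau).
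$$

These expectations are finite sums, so they require no regularity conditions.

### 4.2 Estimable Functions

A function on $\Theta$ is *estimable* if it is the expectation of a statistic. Equivalently, it has the form $\sum_z f_z(\theta_{O_z})$. Let $\mathcal E$ be the vector space of these functions.

Call a finitely supported signed measure $\lambda$ on $\Theta$ *balanced* if its marginal on $\theta_{O_z}$ is zero for every $z$, and write $\lambda(f)=\int f\,d\lambda$. Proofs not given in the text are in the supplement.

**Lemma 1.**

(a) *A function $f$ is estimable if and only if $\lambda(f)=0$ for every balanced $\lambda$. In particular, $\mathcal E$ is closed in the topology of pointwise convergence.*

(b) *If $\Theta$ is a product set, there are constants $\alpha_U$ such that, for all $f\in\mathcal E$ and $\theta,y\in\Theta$,*

$$
f(\theta)=\sum_{U\text{ observable}}\alpha_U\,f(\theta_U,y_{U^c}). \tag{1}
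$$

### 4.3 Conservative Bounds and Admissibility

**Definition 1.** A bound $\mathrm{VB}$ is *valid* if $\mathrm{VB}\in\mathcal E$ and $\mathrm{VB}\ge V$ everywhere on $\Theta$. A valid bound is *admissible* if no other valid bound $\mathrm{VB}'$ satisfies $\mathrm{VB}'\le \mathrm{VB}$ everywhere.

The valid bounds are exactly the expectations of conservative variance estimators. We call $s=\mathrm{VB}-V$ the *slack*, and we call it admissible when its bound is. Since $V+s=\mathrm E_\theta[\hat\tau^2]+(s-\mu^2)$ and the first term is estimable, we have the following.

**Lemma 2.** *The slacks of valid bounds form the set*

$$
\mathcal S=\{s:\ s\ge0,\ s-\mu^2\in\mathcal E\}.
$$

*A slack $s$ is admissible if and only if $h=0$ is the only $h\in\mathcal E$ with $0\le h\le s$.*

The set $\mathcal S$ depends on the estimator only through its mean. It always contains $\mu^2$.

## 5 Constructing Variance Bounds

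### 5.1 Variance Bound Programs

Fix an initial slack $s_0\in\mathcal S$, such as $\mu^2$ or the slack of the Neyman jackknife. For a real-valued objective $g$, consider

$$
\text{minimize } g(s)\quad\text{over } s\in\mathcal S \text{ with } s\le s_0. \tag{2}
$$

The objective is *strictly monotone* if $g(s')<g(s)$ whenever $s'\le s$ and $s'\ne s$. On a countable $\Theta$, an example is $\sum_\theta w(\theta)s(\theta)$ with positive weights such that $\sum_\theta w(\theta)s_0(\theta)<\infty$.

For real-valued outcomes, the natural objective is the expected slack under a working model $P$ with a density:

$$
\text{minimize } \int s\,dP\quad\text{over Lebesgue measurable } s\in\mathcal S \text{ with } s\le s_0 \text{ a.e.} \tag{3}
$$

This objective ignores null sets, so it need not be strictly monotone. It still leads to bounds that are valid and admissible in the pointwise sense of Definition 1.

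**Theorem 1.** *Consider any design, any point estimator and any $s_0\in\mathcal S$.*

(a) *There is an admissible slack $s\le s_0$.*

(b) *If $g$ is strictly monotone, every solution of (2) gives a conservative, estimable and admissible bound. A solution exists if $g$ is lower semicontinuous under pointwise convergence.*

(c) *Let $\Theta=\mathbb R^K$, and let $\mu$ and $s_0$ be Borel with at most polynomial growth. Suppose that $\mu$ is continuous, or that $\mu$ and $s_0$ are bounded. If $P$ has a positive density and $\int s_0\,dP<\infty$, then (3) has an admissible solution. Moreover, every solution becomes admissible after being lowered on a null set.*

With $s_0=\mu^2$, part (c) covers every continuous estimator of polynomial growth, such as a difference in medians, and every bounded Borel estimator, such as a rank statistic. None of the conclusions requires the working model to be correct.

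### 5.2 Targeted Linear Objectives

For finitely supported weights $w\ge0$ on $\Theta$, define the regret of a slack $s$ by

$$
\mathrm{reg}_w(s)=w(s)-\inf_{s'\in\mathcal S}w(s').
$$

Regret determines exactly how far a bound can be improved at a point.

**Theorem 2.** *For any design, point estimator, $s\in\mathcal S$ and $x\in\Theta$,*

$$
\sup\{s(x)-s'(x): s'\in\mathcal S,\ s'\le s\}=\inf\{\mathrm{reg}_w(s): w(x)\ge1\}. \tag{4}
$$

*Thus $s$ is admissible if and only if the right side is zero for every $x$. If $\Theta$ is finite, $s$ is admissible if and only if it minimizes $w(\cdot)$ over $\mathcal S$ for some strictly positive weights.*

In the quadratic theory of HMS, every admissible bound is exactly optimal for some target and equals the variance somewhere. Both properties can fail for nonlinear estimators. The admissible slack $t_1t_2/2$ of Section 2 is everywhere positive. Given any $P$, choose $\delta>0$ with $P(t_1>\delta)+P(t_2>\delta)>1$. The estimable function

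$$
\tfrac12\delta^2\big(1[t_1>\delta]+1[t_2>\delta]-1\big)
$$

has positive mean and can be subtracted without losing validity. The infimum in (4) is therefore needed.

### 5.3 Estimators With a Linear Mean

Suppose that $\Theta=\mathbb R^K$ and $\mu(\theta)=n^{-1}c^\top\theta$. This holds for every linear estimator and for every unbiased estimator of an average exposure contrast. Define

$$
\mathcal M=\{S\succeq0:\ S_{k\ell}=c_kc_\ell\text{ for all }(k,\ell)\in\Omega\},\qquad 
\mathrm{VB}_S(\theta)=V(\theta)+n^{-2}\theta^\top S\theta .
$$

For a linear estimator, $\mathcal M$ is the set of slack matrices used by HMS. In general, $V$ and $\mathrm{VB}_S$ need not be quadratic or even continuous.

**Theorem 3.** *Let $\hat\tau$ be any estimator with this mean. For every $S\in\mathcal M$, the bound $\mathrm{VB}_S$ is valid, and the following are equivalent:*

(i) *$\mathrm{VB}_S$ is admissible;*

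(ii) *$S$ is minimal in $\mathcal M$ in the Loewner order;*

(iii) *$S$ minimizes $\mathrm{tr}(WS)$ over $\mathcal M$ for some $W\succ0$.*

*In particular, every minimizer over $\mathcal M$ of an objective that is strictly monotone in the Loewner order gives an admissible bound.*

The equivalence of (ii) and (iii) is Theorem 3 of HMS. The equivalence with (i) shows that one matrix, computed from the design and the estimand, gives an admissible bound for every unbiased estimator.

The same program nearly solves the problem for a biased estimator that is close to an unbiased one. In the next statement, statistics are Borel, and $\mathrm E_P$ averages over both the working model and the design.

**Proposition 1.** *Let $\hat\tau_0$ have a linear mean, let $S$ satisfy (iii), and put $P=N(0,W)$. Let $\mathrm{VB}_S$ be the bound for $\hat\tau_0$ and $\sigma^2=\mathrm E_P[\mathrm{VB}_S]<\infty$. Let $\hat\tau$ be any estimator and $0<\varepsilon<1$. Then*

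$$
(1+\varepsilon)\mathrm{VB}_S(\theta)+(1+1/\varepsilon)\,\mathrm E_\theta[(\hat\tau-\hat\tau_0)^2]
$$

*is a valid bound for $\hat\tau$. If $\mathrm E_P[(\hat\tau-\hat\tau_0)^2]\le\varepsilon^2\sigma^2$, its mean under $P$ is at most $(1+\varepsilon)^2\sigma^2$, while every integrable conservative variance estimator for $\hat\tau$ has mean at least $(1-\varepsilon)^2\sigma^2$.*

Taking $\hat\tau=\hat\tau_0$ and $\varepsilon\to0$ shows that $\mathrm{VB}_S$ is exactly optimal under the working model.

### 5.4 Bounded and Discrete Outcomes

Theorem 3 uses unrestricted outcomes. The next two results apply to restricted outcomes and allow nonlinear means.

**Proposition 2.** *Let $\Theta$ be a product set and $y\in\Theta$. Suppose that $\mu$ is a constant plus a finite sum $\sum_a\mu_a(\theta_{T_a})$, where each $T_a$ is observable, $\mu_a\ge0$, and $\mu_a=0$ whenever $\theta_k=y_k$ for some $k\in T_a$. Then*

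$$
s=\sum_{(a,b):\ T_a\cup T_b\text{ unobservable}}\mu_a\mu_b
$$

*is an admissible slack.*

This covers every estimator with a linear mean when each outcome ranges over a compact set. Take $y_k$ to be the smallest value if $c_k\ge0$ and the largest otherwise. For the Horvitz–Thompson estimator, the validity of dropping nonnegative unobservable products was noted by Aronow and Samii (2013).

It also covers the Mann–Whitney statistic, under any design, when the outcomes range over a common compact set. Its mean is a nonnegative combination of indicators $1[a_i>b_j]$, where $a_i$ and $b_j$ are outcomes under the two exposures. Let $y$ put each $a_i$ at the minimum and each $b_j$ at the maximum.

**Proposition 3.** *Suppose there are two treatments and no interference, and each potential outcome ranges freely over the same $L$ values. If the design and estimator are invariant under relabeling of the units, an admissible variance estimator is given by a linear program with at most $(n+1)^{2L}$ variables and $(n+1)^{L^2}$ constraints.*

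For fixed $L$, the program has polynomial size. An example is a continuity-corrected log odds ratio under complete randomization.

### 5.5 Computational Limits

Consider $n$ units with binary outcomes and no interference. A fair coin selects one of two complementary assignments. Proposition 2 gives a closed-form admissible bound for every linear estimator in this experiment. The situation changes at degree two.

**Theorem 4.** *Consider estimators that are quadratic polynomials with integer coefficients under each assignment. Suppose that one can choose an admissible bound $\mathrm{VB}$ for each such estimator so that a polynomial-time algorithm, given the coefficients and $\theta$, computes $\mathrm{VB}(\theta)$ to within $1/3$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

With two assignments, evaluating a variance estimator twice gives its expectation. The theorem therefore applies to admissible variance estimators too. It holds however the admissible bound is chosen, so no choice of objective avoids it.

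## 6 Estimating Variance Bounds

Return to Section 5.3. Let $I_k=1[k\in O_Z]$, $\pi_k=\mathrm E[I_k]$ and $\pi_{k\ell}=\mathrm E[I_kI_\ell]$. Under any design, an unbiased estimator of $\mathrm{VB}_S$ is

$$
\hat\tau^2-\frac1{n^2}\sum_{k,\ell\in O_Z}\frac{(c_kc_\ell-S_{k\ell})\theta_k\theta_\ell}{\pi_{k\ell}} .
$$

It can be imprecise, because its two terms may be much larger than their difference. For cross-fitted estimators, there is a better choice.

Suppose the coordinates of $Z$ are independent. They may be the treatments of units or of clusters. Suppose that $I_k$ depends only on the coordinates in a nonempty set $N_k$, and write $k\sim\ell$ if $N_k\cap N_\ell\ne\emptyset$.

Divide $[K]$ into $J$ folds. Let $j(k)$ be the fold of $k$, and put $M_j=\bigcup_{k:j(k)=j}N_k$. Let $m_k^j$ be a statistic predicting $\theta_k$ that, for every $\theta$, depends only on the treatments outside $M_{j(k)}\cup M_j$. Such predictions come from training any learner on the observed $\theta_\ell$ whose sets $N_\ell$ avoid those treatments. This takes $J(J+1)/2$ fits. Define

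$$
m_k=m_k^{j(k)},\quad d_{k\ell}=m_k-m_k^{j(\ell)},\quad 
\xi_k=c_k\Big(\frac{I_k}{\pi_k}-1\Big),\quad u_k=\xi_km_k,\quad v_k=\frac{c_kI_k\theta_k}{\pi_k}.
$$

The cross-fitted estimator $\hat\tau=n^{-1}\sum_k(v_k-u_k)$ has mean $n^{-1}c^\top\theta$. With $A=\mathrm{Cov}(\xi)$, define

$$
n^2\widehat{\mathrm{VB}}=\sum_{k,\ell\in O_Z}\frac{(A+S)_{k\ell}\theta_k\theta_\ell}{\pi_{k\ell}}
+\sum_{k\sim\ell}(u_ku_\ell-2v_ku_\ell)
+\sum_{k\not\sim\ell}\xi_k\xi_\ell d_{k\ell}d_{\ell k}. \tag{5}
$$

The first sum is the HMS estimator for the unadjusted estimator. The other two account exactly for the adjustment.

**Theorem 5.** *For every learner, $S\in\mathcal M$ and $\theta$, the estimator (5) is unbiased for $\mathrm{VB}_S(\theta)$.*

*Suppose also that $\sum_k\max_j\mathrm E[(m_k^j-m_k^\circ)^2]\le n\delta^2$ for some nonrandom $m^\circ$, and that the following are at most $C$:*

- *the quantities $K/n$, $\|S\|_{\mathrm{op}}$, $|c_k|$, $|\theta_k|$, $|m_k^j|$ and $|m_k^\circ|$;*
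- *the sizes $|N_k|$ and $|\{\ell:\ell\sim k\}|$;*
- *the inverse probabilities $1/\pi_{k\ell}$ for $(k,\ell)\notin\Omega$.*

*Then, for a constant $C'$ depending only on $C$,*

$$
\mathrm E\big|n\widehat{\mathrm{VB}}-n\mathrm{VB}_S(\theta)\big|\le C'\big(n^{-1/2}+\delta+J\delta^2\big).
$$

With a fixed number of folds, consistency follows from $\delta\to0$ at any rate. The limit $m^\circ$ need not predict well.

The condition on $S$ can be enforced by adding the constraint $S\preceq\kappa I$ to the program. Solutions remain minimal in $\mathcal M$, because any smaller matrix satisfies the constraint too. Under the other conditions, the Aronow–Samii slack matrix has bounded absolute row sums, so a constant $\kappa$ is feasible.

## 7 Concluding Remarks

Finite-sample admissibility does not require a linear point estimator. The bounding problem depends on the estimator only through its mean. A linear mean permits efficient solutions, while a quadratic mean can make every admissible bound hard to compute.

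The existence statements in Theorem 1 are nonconstructive. As in HMS, admissibility concerns bias alone, and an admissible variance estimator can be imprecise or negative. Theorem 5 establishes precision for cross-fitted estimators under independent assignment, but we have not studied their numerical performance. It remains open which biased nonlinear estimators have a variance estimator that is both exactly admissible and consistent.

## References

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42.

Aronow, P. M., and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1.

Aronow, P. M., and Samii, C. (2013). Conservative variance estimation for sampling designs with zero pairwise inclusion probabilities. *Survey Methodology* 39.

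Aronow, P. M., and Samii, C. (2017). Estimating average causal effects under general interference. *Annals of Applied Statistics* 11.

Arrow, K. J., Barankin, E. W., and Blackwell, D. (1953). Admissible points of convex sets. *Contributions to the Theory of Games II*.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22.

Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

Efron, B., and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Gladkov, N. A., Kolesnikov, A. V., and Zimin, A. P. (2022). The multistochastic Monge–Kantorovich problem. *Journal of Mathematical Analysis and Applications* 506.

Harshaw, C., Middleton, J., and Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709, revised version.

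Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Horvitz, D. G., and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Klosin, S., and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Ko, K.-I. (1983). On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences* 26.

Middleton, J. A. (2021). Unifying design-based inference: On bounding and estimating the variance of any linear estimator in any experimental design. arXiv:2109.09220.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science* 5 (1990).

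Park, B., and Wager, S. (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Petrov, F. (2017). Correcting continuous hypergraphs. *St. Petersburg Mathematical Journal* 28.

Stein, C. (1955). A necessary and sufficient condition for admissibility. *Annals of Mathematical Statistics* 26.

Wu, E., and Gagnon-Bartsch, J. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review* 42.

Yu, H., Zhao, A., and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

---

# Supplement: Proofs

## S1 Lemma 1: Estimable Functions

(a) Balanced measures annihilate each $f_z(\theta_{O_z})$. Conversely, let $L$ be the linear map that sends a finitely supported signed measure to its tuple of marginals. If $f$ is annihilated by $\ker L$, then $L\lambda\mapsto\lambda(f)$ is a well-defined linear functional. Extend it linearly to all tuples of finitely supported signed measures. Let $f_z(x)$ be its value on the tuple with a unit mass at $x$ in position $z$ and zeros elsewhere. Taking $\lambda=\delta_\theta$ gives $f(\theta)=\sum_zf_z(\theta_{O_z})$. Each condition $\lambda(f)=0$ involves finitely many values of $f$, so $\mathcal E$ is closed.

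(b) Inclusion–exclusion gives

$$
f(\theta)=\sum_{T\subseteq[K]}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}f(\theta_U,y_{U^c}).
$$

The inner sum vanishes for any function that ignores some coordinate in $T$. If $T$ is unobservable, each $f_z$ is such a function. Only observable $T$ remain, and all their subsets are observable. ∎

## S2 A Criterion for Pointwise Admissibility

Theorems 1(c) and 3 both pass from integrals to individual points. The next lemma does this by fixing successively more coordinates.

Let $\Theta=\mathbb R^K$, and let $\gamma$ denote the standard Gaussian measure on any set of coordinates. For $T\subseteq[K]$, let $\mathcal H_T\subseteq L^2(\mathbb R^{T^c},\gamma)$ consist of the sums of square-integrable functions of $\theta_{U\setminus T}$, where $U\supseteq T$ is observable. Thus $\mathcal H_T=\{0\}$ if $T$ is unobservable. Write $\mathcal H=\mathcal H_\emptyset$.

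In the orthogonal decomposition of Hoeffding (1948), $\mathcal H_T$ is the sum of the components indexed by sets $R\subseteq T^c$ with $T\cup R$ observable. It is therefore closed. Each $g\in\mathcal H_T$ is a fixed linear combination of its conditional expectations $\mathrm E_\gamma[g\mid\theta_R]$ over these $R$. The summands inherit boundedness or polynomial growth from $g$.

For $x\in\mathbb R^K$ and a positive integer $m$, let $\rho_m$ round down to a grid through $x$:

$$
\rho_m(\theta)_k=x_k+\lfloor m(\theta_k-x_k)\rfloor/m .
$$

**Lemma S1.** *Let $s\ge0$ and $x\in\mathbb R^K$. Suppose that, along some sequence $m\to\infty$:*

(A) *the functions $s\circ\rho_m$ have a common polynomial bound, and $(s\circ\rho_m)(x_T,\cdot)\to s(x_T,\cdot)$ almost everywhere for every $T$;*

(B) *for every $T$, no nonzero $g\in\mathcal H_T$ satisfies $0\le g\le s(x_T,\cdot)$ almost everywhere.*

*Then $h(x)=0$ for every $h\in\mathcal E$ with $0\le h\le s$.*

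*Proof.* Put $h_m=h\circ\rho_m$. This function is Borel because it is constant on grid cells, and it is estimable because $\rho_m$ acts coordinatewise. Define

$$
h_{m,U}(\theta_U)=\int h_m(\theta_U,y)\,\gamma(dy),\qquad a_m(U)=h_{m,U}(x_U).
$$

These functions are nonnegative and have a common polynomial bound. Integrating (1) over $y$ gives

$$
h_m=\sum_{U\text{ observable}}\alpha_Uh_{m,U}\quad\text{everywhere.} \tag{6}
$$

We show by induction on $|T|$ that $a_m(T)\to0$. Restrict (6) to the slice $\theta_T=x_T$. If $U\not\supseteq T$, the restriction of $h_{m,U}$ is nonnegative with integral $a_m(U\cap T)$, which tends to zero by induction. By the polynomial bound, this restriction tends to zero in $L^2(\gamma)$. There are no such terms when $T=\emptyset$. The terms with $U\supseteq T$ lie in $\mathcal H_T$.

Every weak limit point $g$ of the bounded sequence $h_m(x_T,\cdot)$ in $L^2(\gamma)$ thus lies in $\mathcal H_T$. By (A) it satisfies $0\le g\le s(x_T,\cdot)$, so $g=0$ by (B). The sequence converges weakly to zero, and its integral $a_m(T)$ tends to zero.

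Finally, $a_m([K])=h_m(x)=h(x)$ for every $m$. ∎

## S3 Theorem 1: Optimization Gives Admissible Bounds

**Parts (a) and (b).** The set $\mathcal S_0=\{s\in\mathcal S:s\le s_0\}$ is a closed subset of $\prod_\theta[0,s_0(\theta)]$ by Lemma 1, so it is compact. It contains the pointwise infimum of each of its nonempty chains. Zorn's lemma gives a minimal element, which is also minimal in $\mathcal S$. This proves (a).

A lower semicontinuous objective attains its minimum on $\mathcal S_0$. If a solution were inadmissible, a different slack below it would be feasible and would have a smaller value of any strictly monotone objective. This proves (b).

**Part (c).** Define

$$
\mathcal K=\{s\in L^2(\gamma):\ 0\le s\le s_0\text{ a.e.},\ s-\mu^2\in\mathcal H\}.
$$

*Step 1: up to null sets, $\mathcal K$ is the feasible set of (3).* If $s$ is feasible, apply (1) to $s-\mu^2$ and integrate over $y$. This shows that $s\in\mathcal K$.

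Conversely, let $s\in\mathcal K$. We correct it on a null set by local averaging, as in Petrov (2017). Write $s=\mu^2+\sum_Uf_U(\theta_U)$ almost everywhere, with $U$ observable and $f_U$ Borel of polynomial growth. Let $A_m$ average over the centered cube of side $1/m$. Then

$$
A_m(\mu^2)+\sum_UA_mf_U\ge0\quad\text{everywhere.} \tag{7}
$$

Let $\tilde f_U$ be the pointwise limit of $A_mf_U$ along a fixed free ultrafilter. It is finite and depends only on $\theta_U$. It equals $f_U$ almost everywhere by Lebesgue's differentiation theorem. If $\mu$ is continuous, (7) shows that $\mu^2+\sum_U\tilde f_U$ is everywhere nonnegative. It is then a slack equal to $s$ almost everywhere.

In the bounded case, take the $f_U$ bounded. Use (1) with a fixed $y$ to write $\mu=\sum_U\mu_U(\theta_U)$ with bounded Borel terms. Let $E_U$ be the null set of points that are not Lebesgue points of $\mu_U$. If $\theta_U\notin E_U$ for all $U$, then $A_m(\mu^2)(\theta)\to\mu^2(\theta)$. Hence, with $M=\sup|\sum_U\tilde f_U|$, the function

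$$
\mu^2+\sum_U\tilde f_U+M\sum_U1[\theta_U\in E_U]
$$

is a slack equal to $s$ almost everywhere.

*Step 2: a solution exists.* The set $\mathcal K$ is nonempty, closed, bounded and convex in $L^2(\gamma)$, so it is weakly compact. The objective is affine, and it is norm continuous on $\mathcal K$ by dominated convergence. It is therefore weakly lower semicontinuous and attains its minimum. By Step 1, (3) has a solution.

Fix any solution $s$ and a Borel version $\tilde s\ge0$ with a polynomial bound. For almost every $x$, the two agree on $x+\mathbb Q^K$ and almost everywhere on each slice through $x$. It therefore suffices to verify (A) and (B) for $\tilde s$.

*Step 3: (A) holds for almost every $x$.* The polynomial bound is clear. Draw $x$ uniformly from a unit cube, and independently draw $y\sim\gamma$ on $\mathbb R^{T^c}$. Then $\rho_m(x_T,y)=(x_T,y-e_m/m)$, where $e_m$ is uniform on $[0,1)^{T^c}$ and independent of $(x_T,y)$. Translation is continuous in $L^1_{\mathrm{loc}}$, so $\tilde s(\rho_m(x_T,y))\to\tilde s(x_T,y)$ in probability.

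Pass to a subsequence along which convergence is almost sure for all $T$. Fubini's theorem gives (A) for almost every $x$ in the cube. Countably many cubes cover $\mathbb R^K$.

*Step 4: (B) holds for almost every $x$.* Fix $T$. The set

$$
D=\{(x_T,g)\in\mathbb R^T\times\mathcal H_T:\ g\ne0,\ 0\le g\le\tilde s(x_T,\cdot)\}
$$

is Borel, because $x_T\mapsto\tilde s(x_T,\cdot)$ is a Borel map into $L^2(\gamma)$. A Borel subset of a product of Polish spaces has a universally measurable projection and a universally measurable selection on that projection (Kechris, 1995, Theorems 18.1 and 21.10).

Take such a selection, extend it by zero, and choose a jointly measurable version $G(\theta)$. Then $0\le G\le s$ almost everywhere. On each slice, $G$ is the same linear combination of its conditional expectations given $\theta_{U\setminus T}$, for observable $U\supseteq T$. Hence $G\in\mathcal H$ and $s-G\in\mathcal K$. Optimality of $s$ and positivity of the density force $G=0$ almost everywhere. The projection of $D$ is therefore null.

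*Step 5: conclusion.* By (a), there is an admissible slack $s^*\le s$. Lemma S1, applied to $h=s-s^*$, shows that $s^*=s$ almost everywhere. So $s^*$ is Lebesgue measurable and solves (3). ∎

## S4 Theorem 2: Admissibility and Linear Objectives

Let $r$ be the left side of (4). If $s'\in\mathcal S$, $s'\le s$ and $w(x)\ge1$, then $s(x)-s'(x)\le w(s-s')\le\mathrm{reg}_w(s)$. This gives one inequality.

For the other, take $r'>r$. By Lemma 1, no member of the compact set $\{h:0\le h\le s,\ h(x)\ge r'\}$ is annihilated by all balanced measures. By compactness, the same is true for finitely many balanced measures $\lambda_1,\dots,\lambda_q$. The linear program

$$
\max\{h(x):\ 0\le h\le s,\ \lambda_i(h)=0\text{ for all }i\},
$$

posed on $x$ and the finite union of their supports, thus has value below $r'$.

By linear programming duality, for some $\lambda$ in the span of the $\lambda_i$, this value equals

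$$
\max_{0\le h\le s}(\delta_x+\lambda)(h)=v(s),\qquad\text{where } v=(\delta_x+\lambda)_+ .
$$

Put $w=\delta_x+(\delta_x+\lambda)_-$. Then $w(x)\ge1$, and $v-w=\lambda$ is balanced. For any $s'\in\mathcal S$, the difference $s-s'$ is estimable, so

$$
w(s-s')=v(s-s')\le v(s)<r'.
$$

This proves (4).

If $\Theta$ is finite and $s$ is admissible, let the $\lambda_i$ span all balanced measures. The program has value zero, so the resulting $w$ has zero regret. Summing these weights over $x$ gives strictly positive weights for which $s$ is optimal. The converse follows from strict monotonicity. ∎

## S5 Theorem 3: Estimators With a Linear Mean

Put $q(\theta)=n^{-2}\theta^\top S\theta$. The matrix $S-cc^\top$ vanishes on $\Omega$, so $q-\mu^2$ is estimable. Lemma 2 gives validity.

**(i) implies (ii).** A smaller matrix in $\mathcal M$ gives a smaller valid bound.

**(ii) implies (iii).** If $S=0$, take $W=I$. Otherwise, let the columns of $G$ be an orthonormal basis of the range of $S$. Consider the subspace of matrices $G^\top MG$, with $M$ symmetric and supported on $\Omega$.

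If this subspace contained no positive definite matrix, separation from the open positive definite cone would give a nonzero $X\succeq0$ orthogonal to it. Then $GXG^\top$ would vanish on $\Omega$, and $S-\epsilon GXG^\top\in\mathcal M$ for small $\epsilon>0$. This contradicts (ii).

So $G^\top MG\succ0$ for some such $M$. Let $\Pi$ be the projection onto $\ker S$. By the Schur complement criterion, $W=M+t\Pi\succ0$ for large $t$. For every $S'\in\mathcal M$, we have $\mathrm{tr}(W(S'-S))=t\,\mathrm{tr}(\Pi S')\ge0$.

**(iii) implies (i).** The matrix $cc^\top+I$ is strictly feasible. Semidefinite programming duality therefore gives a matrix $\Gamma$ with

$$
\Gamma\succeq0,\qquad S\Gamma=0,\qquad \Gamma_{k\ell}=W_{k\ell}\ \text{ for all }(k,\ell)\notin\Omega. \tag{8}
$$

We apply Lemma S1 to $q$ at an arbitrary $x$. Condition (A) is immediate, and (B) is trivial for unobservable $T$.

Let $T$ be observable. For $0<\eta\le1$, put $\Gamma_\eta=(1-\eta)\Gamma+\eta W\succ0$, and let $Q_\eta$ be the law $N(0,\Gamma_\eta)$ conditioned on $\theta_T=x_T$. It has a positive density on that slice. For observable $U\supseteq T$, the $U\times U$ block of $\Gamma_\eta$ equals that of $W$. The law of $\theta_{U\setminus T}$ under $Q_\eta$ thus does not depend on $\eta$.

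Suppose $g\in\mathcal H_T$ and $0\le g\le q(x_T,\cdot)$. Its summands can be taken to have quadratic growth, so

$$
\int g\,dQ_1=\int g\,dQ_\eta\le\int q\,dQ_\eta .
$$

As $\eta\to0$, the mean and covariance of $Q_\eta$ converge to

$$
\Gamma_{\cdot T}W_{TT}^{-1}x_T\qquad\text{and}\qquad\Gamma-\Gamma_{\cdot T}W_{TT}^{-1}\Gamma_{T\cdot},
$$

read as $0$ and $\Gamma$ when $T=\emptyset$. The matrix $S$ annihilates both, so $\int q\,dQ_\eta\to0$. Hence $g=0$, which is (B). Lemmas S1 and 2 give admissibility. ∎

## S6 Theorem 4: Hardness

Let $a,b\in\{0,1\}^n$ be the outcomes revealed by the two assignments, so that $\theta=(a,b)$. Let the estimator equal $2f(a)$ or $-2g(b)$. Its variance is $(f(a)+g(b))^2$, so the assumed algorithm also computes the slack $s$ to within $1/3$.

A valid bound is a function of $a$ plus a function of $b$. Therefore

$$
s(a,b')+s(a',b)=s(a,b)+s(a',b')+2\{f(a)-f(a')\}\{g(b)-g(b')\}. \tag{9}
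$$

Admissibility implies $\min_b s(a,b)=0$ for every $a$, since this minimum is an estimable function between $0$ and $s$. Likewise, $\min_a s(a,b)=0$ for every $b$. Choosing $a'$ and $b'$ to make the left side of (9) zero shows that

$$
s(a,b)=0\quad\text{whenever $a$ maximizes $f$ and $b$ maximizes $g$.} \tag{10}
$$

Take a 3-CNF formula $F$ with $r\ge2$ clauses. Form the standard graph with a vertex for each literal occurrence, and with edges within clauses and between contradictory literals. Add $r-1$ mutually nonadjacent vertices, each joined to all the original vertices. The independence number is $r$ if $F$ is satisfiable and $r-1$ otherwise. With $n=4r-1$, put

$$
f_F(a)=\sum_ia_i-\sum_{\{i,j\}\text{ an edge}}a_ia_j-(r-1).
$$

Deleting one endpoint of each selected edge leaves an independent set. So $\max f_F=1$ if $F$ is satisfiable and $\max f_F=0$ otherwise. The indicator $o$ of the added vertices has $f_F(o)=0$. For each satisfiable $F$, fix a maximizer $a^F$.

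Let $\hat s_{F,G}$ be the computed slack when $f=f_F$ and $g=f_G$. Say that a satisfiable $F$ *certifies* $G$ if

$$
\hat s_{F,G}(a^F,o)>\tfrac12\quad\text{or}\quad\hat s_{G,F}(o,a^F)>\tfrac12 .
$$

If $G$ is unsatisfiable, both true slacks are zero by (10), so nothing certifies $G$. If $F$ and $G$ are both satisfiable, (9) gives $s_{F,G}(a^F,o)+s_{F,G}(o,a^G)\ge2$. One of them thus certifies the other. This includes the case $F=G$.

We finish with the tournament argument of Ko (1983). In any nonempty set of satisfiable formulas with $r$ clauses, some member certifies at least half of the set. After renaming variables, there are at most $(6r)^{3r}$ such formulas. Repeated halving yields $O(r\log r)$ formulas that together certify all the satisfiable ones. These formulas and their maximizers are polynomial-length advice with which 3-SAT is decided in polynomial time. ∎

## S7 Theorem 5: Cross-Fitted Estimators

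**Unbiasedness.** The variable $\xi_k$ has mean zero and is independent of $m_k$, so $\mathrm E[u_k]=0$. Thus

$$
n^2V=\theta^\top A\theta+\sum_{k,\ell}\mathrm E[u_ku_\ell-2v_ku_\ell].
$$

On $\Omega$ we have $A_{k\ell}=-c_kc_\ell$, so the first sum in (5) has mean $\theta^\top(A+S)\theta$.

Let $k\not\sim\ell$. Then $v_km_\ell$ is independent of $\xi_\ell$, so $\mathrm E[v_ku_\ell]=0$. Next, write

$$
m_km_\ell=m_k^{j(\ell)}m_\ell+d_{k\ell}m_\ell^{j(k)}+d_{k\ell}d_{\ell k}.
$$

The product $\xi_km_k^{j(\ell)}m_\ell$ does not depend on the treatments in $N_\ell$. The product $\xi_\ell d_{k\ell}m_\ell^{j(k)}$ does not depend on those in $N_k$. Hence $\mathrm E[u_ku_\ell]=\mathrm E[\xi_k\xi_\ell d_{k\ell}d_{\ell k}]$, and unbiasedness follows.

**Precision.** Denote the three sums in (5) by $T_1,T_2,T_3$. All implied constants depend only on $C$. Call a sum *local* if it runs over $k\sim\ell$ and its terms are bounded functions of the treatments in $N_k\cup N_\ell$. Such a sum has $O(n)$ terms, each dependent on $O(1)$ others, so its variance is $O(n)$.

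Put $B=A+S$ and $X_k=I_k\theta_k/\pi_k$. The matrix $A$ has bounded absolute row sums, so $\|B\|_{\mathrm{op}}=O(1)$. Since $\pi_{k\ell}=\pi_k\pi_\ell$ for $k\not\sim\ell$, the difference $T_1-X^\top BX$ is local.

Resampling $Z_i$ changes $X$ only on the set $L_i=\{k:i\in N_k\}$, which has bounded size. The squared change in $X^\top BX$ is therefore $O\big(\sum_{k\in L_i}\{1+(BX)_k^2\}\big)$. Summing over $i$ gives $O(K+\|BX\|^2)=O(n)$. The Efron–Stein (1981) inequality bounds the variance by half the expected sum of these squared changes, so $\mathrm{Var}(T_1)=O(n)$.

Replacing $m$ by $m^\circ$ makes $T_2$ local. It changes $T_2$ in $L^1$ by $O(\sum_k\mathrm E|m_k-m_k^\circ|)=O(n\delta)$. Thus $\mathrm E|T_2-\mathrm ET_2|=O(\sqrt n+n\delta)$.

Finally, put $D_{jj'}=\sum_{k:j(k)=j}\xi_k(m_k-m_k^{j'})$. Then

$$
T_3=\sum_{j,j'}D_{jj'}D_{j'j}-\sum_{k\sim\ell}\xi_k\xi_\ell d_{k\ell}d_{\ell k}.
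$$

The second sum has $L^1$ norm $O(n\delta^2)$. Conditioning on the treatments outside $M_j$ fixes the coefficients in $D_{jj'}$ and leaves the law of its $\xi_k$ unchanged. Therefore

$$
\mathrm E[D_{jj'}^2]\le\|A\|_{\mathrm{op}}\sum_{k:j(k)=j}\mathrm E[(m_k-m_k^{j'})^2].
$$

The first sum has $L^1$ norm at most $\sum_{j,j'}\mathrm E[D_{jj'}^2]=O(Jn\delta^2)$. Adding the three bounds and dividing by $n$ completes the proof. ∎

## S8 Propositions 1 to 3

**Proposition 1.** Put $\Delta=\hat\tau-\hat\tau_0$. The proposed bound is estimable. It is conservative because

$$
\mathrm{Var}_\theta(\hat\tau)\le(1+\varepsilon)\mathrm{Var}_\theta(\hat\tau_0)+(1+1/\varepsilon)\mathrm E_\theta[\Delta^2].
$$

The upper bound on its mean follows by substitution.

Let $Q=N(0,\Gamma)$, with $\Gamma$ from (8). The observed data have the same law under $P$ and $Q$, and $\theta^\top S\theta=0$ almost surely under $Q$. Hence $\mathrm E_Q[\mathrm{Var}_\theta(\hat\tau_0)]=\sigma^2$ and $\mathrm E_Q[\Delta^2]\le\varepsilon^2\sigma^2$. For any integrable conservative estimator $\hat V$, the triangle inequality in $L^2$ gives

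$$
\mathrm E_P[\hat V]=\mathrm E_Q[\hat V]\ge\mathrm E_Q[\mathrm{Var}_\theta(\hat\tau)]\ge(\sigma-\varepsilon\sigma)^2 .\qquad∎
$$

**Proposition 2.** The function $s$ is nonnegative, and each term of $\mu^2-s$ depends on an observable set. So $s\in\mathcal S$. If $U$ is observable, every unobservable $T_a\cup T_b$ has an element outside $U$. It follows that $s(\theta_U,y_{U^c})=0$. Any $h\in\mathcal E$ with $0\le h\le s$ vanishes at all these points, and so it vanishes everywhere by (1). ∎

**Proposition 3.** Minimize $\sum_\theta\mathrm E_\theta[\hat V]$ over conservative variance estimators $\hat V$. This is a finite linear program that is feasible and bounded below. Its solutions are admissible by Theorem 2.

Averaging $\hat V$ over relabelings preserves feasibility and the objective, so an invariant solution exists. An invariant estimator depends only on the $2L$ counts of units by treatment and observed outcome. Its expectation and $V$ depend only on the $L^2$ counts of units by pair of potential outcomes. We need one variable for each table of the first kind and one constraint for each table of the second. ∎
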